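# Approximating Sparse Decision Trees Without a Depth Limit: A Quadratic Time–Slack Tradeoff, ETH-Optimal up to Ratio $\lambda^{-1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Rashomon set algorithms such as PRAXIS prune their search with a proxy that fits a single tree. They recover every good tree if their budget is inflated by the proxy's approximation ratio. We ask how much time a given ratio costs, for binary features, no depth limit, and the objective "error rate plus $\lambda$ per leaf."

Searching all small trees gives ratio $O(c)$ in time $\exp\tilde O(1/(\lambda c))$. We give a deterministic algorithm with ratio $\tilde O(c)$ in time $\exp\tilde O(1/(\lambda c^2))$, on every dataset and for every $1\le c\le\lambda^{-1/3}$. Here $\tilde O$ hides polylogarithms in the size of the dataset. Under the randomized Exponential Time Hypothesis, this exponent cannot be reduced by any fixed power of $1/\lambda$, and the quadratic law fails at every larger power of $1/\lambda$. The hard instances have many more features than samples. For larger ratios we obtain upper and lower bounds that do not match. The same bounds hold for the time per tree of Rashomon set enumeration with guaranteed recall.

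## 1 Introduction

A Rashomon set collects all models whose objective is within a budget, so that a user can choose among them on other grounds. For sparse decision trees, exact enumeration (Xin et al., 2022; Arslan et al., 2025) includes the NP-hard problem of finding one optimal tree. PRAXIS (Heile et al., 2026a) avoids this step. It completes each candidate split with a fast heuristic, called a proxy, and discards the split if the completion exceeds the budget.

This works very well in experiments, but a bad completion can hide a good tree. Heile et al. show that nothing is lost if the proxy is a $c$-approximation and the budget is multiplied by $c$. That guarantee leaves open which ratios can be achieved, and at what cost.

There is a simple baseline. Let $T=1/\lambda$, and let $k$ be the number of features. Try every tree with at most $T/c$ leaves, in time $k^{O(T/c)}$. If the optimal tree is larger, its leaf penalty exceeds $1/c$, so even a single leaf is an $O(c)$-approximation. We know of no published algorithm that reduces this exponent polynomially for general $k$.

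We show that the correct exponent is $T/c^2$, up to lower-order factors, for all $c\le T^{1/3}$. Our algorithm, RELIST (**RE**weighted **LIST**s), does not try to identify the splits of a large optimal tree. It builds rule lists such that each group of samples leaving a list is mostly explained by a small part of that tree.

The paper makes three contributions, all for trees of unrestricted depth.

1. We give proxies with worst-case guarantees that beat the baseline at every ratio $T^\alpha$, $0<\alpha<1$ (Theorem 3.3).
2. Under randomized ETH, we prove a lower bound that matches for $\alpha\le1/3$ and shows that the tradeoff changes slope there (Theorem 4.1).
3. We transfer both bounds to Rashomon set enumeration (Corollaries 3.4 and 4.3).

## 2 Related Work

**Rashomon Sets.** TreeFARMS (Xin et al., 2022) and SORTeD (Arslan et al., 2025) are exact. PRAXIS uses a modified LicketySPLIT (Babbar et al., 2025) as its proxy, and ArborEnum (Heile et al., 2026b) extends the approach to continuous features. These methods impose a depth limit, which our algorithm does not respect.

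**Approximating Individual Trees.** Rivest (1987) fits a consistent rule list greedily, with no guarantee relative to the shortest one. Given a consistent tree with $s$ leaves, Ehrenfeucht and Haussler (1989) find one with $k^{O(\log s)}$ leaves, and they ask for smaller outputs. Koch et al. (2024a) report no algorithmic progress on that question. Corollary 3.5 gives polynomial size with small error, in subexponential time.

**Hardness.** Hancock et al. (1996) proved superconstant inapproximability of tree size. Koch et al. (2023; 2024b) and Vardi (2026) give superpolynomial time bounds for learning trees. These bounds are at most quasi-polynomial, whereas ours are exponential in a power of $T$. Tight time–ratio tradeoffs are known for graph problems such as independent set (Chalermsook et al., 2013).

**Techniques.** Our weight doubling comes from Winnow (Littlestone, 1988) and reweighting algorithms for covering (Clarkson, 1995). Using a few guesses to constrain a large unknown solution is the idea behind graph containers (Kleitman and Winston, 1982) and correlation rounding (Barak et al., 2011). The lower bound routes a PCP through a product network, as in Dinur and Meir (2011). Lemma A.2 adapts list recovery for tensor codes (Gopalan et al., 2011; Hemenway et al., 2017).

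## 3 Methodology

### 3.1 Notation

The dataset $D$ has $n$ samples, $k$ binary features and binary labels. For a tree $t$ with $|t|$ leaves and a subproblem $X\subseteq D$, let

$$\mathrm{Obj}(t,X)=\gamma|t|+\#\{(x,y)\in X:t(x)\ne y\},\qquad 1\le\gamma\le n.$$

We put

$$\lambda=\gamma/n,\qquad T=1/\lambda,\qquad L=8+4\lceil\log_2(nk)\rceil.$$

These quantities always refer to $D$, even inside a subproblem. Splits with an empty side can be removed without increasing the objective. The Rashomon set $\mathcal R_B$ consists of the trees with no such split and $\mathrm{Obj}(t,D)\le B$. A *literal* is a feature or its negation.

### 3.2 Solver Framework

We construct the proxy from solvers that compete with progressively larger trees.

**Definition 3.1 (Solver).** Let $s,a\ge1$ and $b\ge0$. An *$(s,a,b)$-solver* maps each $X\subseteq D$ to a tree whose objective on $X$ is at most $a\,\mathrm{Obj}(t,X)+b|X|$, for every tree $t$ with at most $s$ leaves.

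Exhaustive search is an $(s,1,0)$-solver. RELIST takes an $(s/g,a,b)$-solver, called SUB, and returns a solver for size $s$. A second parameter $M\ge1$ trades leaves against errors.

**Frames and rules.** A *frame* is a tree with at most $2gL$ unlabeled leaves. Immediately above each of its nodes we place a sequence of $n$ slots. A *rule* is a slot together with a literal. The number $P$ of rules is at most $8gLnk$.

Order the rules by the depth of their node, then by slot, breaking ties in a fixed way. A rule *catches* a sample if the sample's path through the frame visits the rule's node and the literal is true. A *site* is a rule or a leaf of the frame. Every rule counts as earlier than every frame leaf.

**Exits.** Given nonnegative weights $w$ on the rules, the *exit* $E_w(e)$ of a site $e$ consists of the samples $x\in X$ such that:

- $e$ catches $x$, or $x$ reaches $e$ if $e$ is a frame leaf; and
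- the earlier rules that catch $x$ have total weight at most $1$.

**Promotions.** A *scale* is a number $\tau\in\{1,2,4,\dots\}$ with $\tau\le n$. The operation $\mathrm{PROMOTE}(w,e,\tau)$ doubles the weight of every rule earlier than $e$ that catches at least $\tau$ samples of $E_w(e)$.

**Expensive rules.** Let $t_e=\mathrm{SUB}(E_w(e))$, and let the *price* of $e$ be $p(e)=\mathrm{Obj}(t_e,E_w(e))$. Given a guess $B$ for the objective, a rule is *expensive* if

$$p(e)>aB/g+(a/M+b)\,|E_w(e)|.\tag{1}$$

**Algorithm 1: RELIST**

```
RELIST(X)
1  best ← the best single leaf
2  for each B in {γ, 2γ, 4γ, ...} with B ≤ 4n, and each frame:
3      SEARCH(all weights 1/P, ⌊2gL²⌋)
4  return best

SEARCH(w, j)
5  compute t_e and p(e) for every site e
6  if j > 0: for each site e and scale τ:
       SEARCH(PROMOTE(w, e, τ), j − 1)
7  if some rule of positive weight is expensive:
       SEARCH(w with the first such weight set to 0, j)
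8  else: best ← the better of best and ASSEMBLE(w)
```

ASSEMBLE covers the samples outside the exits of the frame leaves by exits of positive-weight rules. It uses greedy weighted set cover with prices $p(e)$. It then inserts the chosen rules into the frame in order. At a chosen rule $e$, samples satisfying the literal enter $t_e$, and the others continue. Each frame leaf $e$ is replaced by $t_e$.

### 3.3 Algorithm Details

**Progress.** Consider a rule that belongs to a good tree. If it is expensive, its exit must contain samples that substantial earlier parts of that tree would have removed. A single promotion raises the weights of many such parts at once. Few promotions (line 6) are therefore needed, and deletions (line 7) involve no branching.

**Theorem 3.2 (One level).** *Let $1\le g\le\min(s,n)$ and $M\ge1$. If SUB is an $(s/g,a,b)$-solver, then RELIST is an $(s,a',b')$-solver with*

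$$a'=12L^3\,aM\,\frac sg,\qquad b'=4L\Big(\frac aM+b\Big).$$

*It uses $2^{O(gL^3)}$ steps and calls to SUB.*

**Runtime and Approximation.** Iterating Theorem 3.2 gives the main result.

**Theorem 3.3 (Guaranteed proxy).** *Fix an integer $r\ge2$ and put $\theta=2^{1-r}$. Suppose $g\ge1$ and*

$$g^{2^{r-1}-1}\le T\le g^{2^r-1}.$$

*There is a deterministic algorithm, running in time $2^{O(gL^3)}$, that returns for every $X\subseteq D$ a tree of unrestricted depth whose objective is within a factor*

$$4(12L^3)^{r-1}\;T^{1-\theta}g^{2-r-\theta}$$

*of the optimum. In particular, for $1\le c\le T^{1/3}$, ratio $48L^3c$ is achieved in time $2^{O(L^3T/c^2)}$.*

**Recovery Guarantee.** The frontier argument of Heile et al. (2026a) now gives full recall on every dataset.

**Corollary 3.4 (Enumeration).** *Let $c_*$ be the ratio in Theorem 3.3. For every budget $B$, one can list without repetition a set $\mathcal S$ with $\mathcal R_B\subseteq\mathcal S\subseteq\mathcal R_{c_*B}$, with delay $2^{O(gL^3)}$.*

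**Small Trees.** When a small tree fits almost perfectly, the size of our output depends only polylogarithmically on $n$ and $k$.

**Corollary 3.5 (Polynomial size).** *For each integer $r\ge2$ there is a constant $C$ with the following property. Let $s\le n$ and $0<\varepsilon<1$. If a tree with $s$ leaves has error rate at most $(\varepsilon/(sL))^C$, then a tree with at most $(sL/\varepsilon)^C$ leaves and error rate at most $\varepsilon$ can be found in time $2^{O(s^{1/r}L^3)}$.*

## 4 Lower Bounds

We assume the randomized Exponential Time Hypothesis (ETH). By sparsification (Impagliazzo et al., 2001), it implies that no bounded-error algorithm decides 3SAT with $N$ clauses in time $2^{o(N)}$. For $0\le\alpha<1$, define

$$\varphi_r(\alpha)=\frac2{r+1}-\frac{2\alpha}r,\qquad \varphi(\alpha)=\max_{r=1,2,\dots}\varphi_r(\alpha)>0.$$

**Theorem 4.1 (Cost of any guarantee).** *Assume randomized ETH. Fix $0\le\alpha<1$, $0<\varepsilon<\varphi(\alpha)$ and $C\ge1$. No bounded-error algorithm approximates the optimum within a factor $L^CT^\alpha$ in time $2^{L^CT^{\varphi(\alpha)-\varepsilon}}$.*

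The hard instances have $n=T^{O(1)}$ samples and up to $2^{T^\delta}$ features, for an arbitrarily small constant $\delta>0$.

Let $\chi(\alpha)$ be the infimum of the numbers $z\ge0$ such that ratio $L^{O(1)}T^\alpha$ is achievable in time $2^{L^{O(1)}T^z}$. Since $\varphi_1(\alpha)=1-2\alpha$ and $\varphi_2(\alpha)=2/3-\alpha$, Theorems 3.3 and 4.1 give the following.

**Corollary 4.2 (The quadratic law and its endpoint).** *Under randomized ETH, $\chi(\alpha)=1-2\alpha$ for $0\le\alpha\le1/3$, and $\chi(\alpha)>1-2\alpha$ for $1/3<\alpha<1$.*

| Ratio exponent $\alpha$ | 0 | 1/6 | 1/3 | 1/2 | 4/7 |
|---|---|---|---|---|---|
| Baseline | 1 | 5/6 | 2/3 | 1/2 | 3/7 |
| RELIST | 1 | 2/3 | 1/3 | 1/5 | 1/7 |
| Lower bound | 1 | 2/3 | 1/3 | 1/6 | 5/42 |

*Table 1: Bounds on $\chi(\alpha)$. The last row assumes randomized ETH.*

The lower bound applies even if only one tree must be recovered.

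**Corollary 4.3 (Time per tree).** *With the assumptions of Theorem 4.1, put $c=L^CT^\alpha$. No algorithm, given $D$, $\gamma$ and $B$, has all three of these properties:*

1. *It outputs only members of $\mathcal R_{cB}$.*
2. *If $\mathcal R_B\ne\emptyset$, it outputs at least one tree with probability at least $2/3$.*
3. *It halts within $(1+|\mathcal R_{cB}|)\,2^{L^CT^{\varphi(\alpha)-\varepsilon}}$ steps.*

## 5 Conclusion

Without a depth limit, slack $c\le\lambda^{-1/3}$ divides the exponent of sparse tree optimization by about $c^2$. Under randomized ETH, it cannot do polynomially better. The same exponent governs the time per tree needed to guarantee recall.

The results are asymptotic, and the logarithmic factors make RELIST impractical as stated. The exact value of $\chi(\alpha)$ for $\alpha>1/3$ remains open. We also do not know whether the lower bound holds with polynomially many features.

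## Appendix A: Theoretical Results

### A.1 Proofs of the Upper Bounds

We use one external fact here. On a universe of size $n$, greedy weighted set cover costs at most $1+\ln n$ times the cost of any fractional cover (Chvátal, 1979).

#### Proof of Theorem 3.2

**Runtime.** Since $g\le n$, we have $1+\log_2P\le L$. There are at most $L-2$ scales and $2^{O(gL^2)}$ frames. A branch of SEARCH makes at most $P$ deletions. A call is determined by its number of deletions and by the time, site and scale of each of its at most $2gL^2$ promotions. This gives $2^{O(gL^3)}$ calls.

**The reference tree.** The case $X=\emptyset$ is trivial. Otherwise, let $t^*$ minimize the objective on $X$ among trees with at most $s$ leaves, and assume it has no empty leaf. Its objective is at most $2n$, so line 2 tries a value $B$ with

$$\mathrm{Obj}(t^*,X)\le B\le2\,\mathrm{Obj}(t^*,X).$$

For a node $v$ with subtree $t_v^*$ and samples $X_v$, define its *load* as

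$$|t_v^*|/s+\mathrm{Obj}(t_v^*,X_v)/B.$$

The load of an internal node is the sum of its children's loads, and the root has load at most $2$. Put $u=1/(gL)$. Call a node *heavy* if it is the root or has load greater than $u$, and *light* otherwise.

A heavy node is a *terminal* if it has no heavy child, and a *fork* if it has two. Terminals have disjoint subtrees, so there are at most $2gL$ of them. Consider the frame whose splits are the forks and whose leaves are the terminals.

Every other heavy node has exactly one light child. It gives a *true rule*, whose literal selects that child. Place these rules, in their order in $t^*$, in the slots above the next fork or terminal. The subtree and load of a true rule are those of its light child. There are at most $s$ true rules, and their total load is at most $2$.

A *true site* is a true rule or a frame leaf. The *owner* of a sample is the first true rule that catches it, or its frame leaf if there is none. By construction, $t^*$ classifies each sample with its owner's subtree.

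**Productive promotions.** Fix weights $w$ and a true site $e$, and write $E=E_w(e)$. Each sample of $E$ is owned by $e$ or by an earlier true rule. For each scale $\tau$, let $\mathcal G_\tau$ be the set of earlier true rules that own at least $\tau$ and fewer than $2\tau$ samples of $E$. Call $(e,\tau)$ *productive* if

$$\mathrm{load}(\mathcal G_\tau)>u\qquad\text{and}\qquad\tau|\mathcal G_\tau|\ge\frac{|E|}{2ML}.\tag{2}$$

*Claim.* If no scale is productive for $e$, then some tree with at most $s/g$ leaves has objective on $E$ at most

$$B_e+B/g+|E|/M.\tag{3}$$

Here $B_e=0$ if $e$ is a rule, and $B_e$ is the objective of the terminal's subtree if $e$ is a frame leaf.

To prove the claim, keep the groups $\mathcal G_\tau$ of load at most $u$. Form a list of their rules, in order, each leading to its subtree. End the list with the subtree of $e$.

Each kept rule catches a sample of $E$, so it lies on the frame path to $e$. All of $E$ follows that path. Hence a kept rule catches a sample of $E$ exactly when its literal is true. It follows that every sample owned by $e$ or by a kept rule is classified as in $t^*$.

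A discarded group fails the second condition in (2), so it owns fewer than $|E|/(ML)$ samples. All discarded groups together add at most $|E|/M$ errors. The kept groups have total load at most $(L-2)u$, and $e$ has load at most $u$ if it is a rule. Since $Lu=1/g$, this proves (3).

It remains to count leaves. A terminal is a single leaf or has load at most $2u$. If $us\ge1$, our tree therefore has at most $(L-2)us+2us=s/g$ leaves. If $us<1$, every node is heavy and there are no true rules. Our tree is then a single leaf, and $1\le s/g$. This proves the claim.

**A successful branch.** Follow the branch that makes a productive promotion whenever one exists, and otherwise executes line 7 or line 8. When none exists, the claim and the guarantee of SUB show that no true rule satisfies (1). Thus this branch never deletes a true rule.

A promoted rule catches a sample whose earlier catching rules weigh at most $1$. Its own weight before doubling is therefore at most $1$. All weights stay at most $2$, and each true rule is doubled at most $1+\log_2P\le L$ times.

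A productive promotion doubles all of $\mathcal G_\tau$, which has load greater than $u$. There are consequently at most $2L/u=2gL^2$ such promotions. The branch stays within its allowance and ends at line 8.

The weight added by one productive promotion is at most

$$\frac1\tau\sum_{x\in E}\ \sum_{\substack{e'\text{ earlier than }e\\ e'\text{ catches }x}}w(e')\ \le\ \frac{|E|}\tau\ \le\ 2ML\,|\mathcal G_\tau|.$$

The sizes $|\mathcal G_\tau|$ sum to at most $sL$ over the branch. The final weights thus satisfy

$$\sum_ew(e)\le1+2ML^2s\le3ML^2s.\tag{4}$$

**Assembly.** For a fixed sample, the rules whose exits contain it form an initial segment of the rules that catch it. This segment has weight at most $1+2$. Hence

$$\sum_ew(e)\,|E_w(e)|\le3|X|.\tag{5}$$

If the sample is not in the exit of its frame leaf, the segment has weight greater than $1$. So $w$ is a fractional cover of the samples that ASSEMBLE must cover. No positive-weight rule is expensive. By (1), (4) and (5), the chosen rules have total price at most

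$$L\big[3L^2aM(s/g)B+3(a/M+b)|X|\big].$$

There are at most $2gL$ frame leaves, their exits are disjoint, and their values $B_e$ sum to at most $B$. By the claim, their total price is at most

$$a(1+2L)B+(a/M+b)|X|.$$

In the assembled tree, every sample entering $t_e$ belongs to $E_w(e)$. Indeed, each sample belongs to the exit of a chosen rule or of its frame leaf, and therefore to the exit of any earlier rule that catches it. The objective is thus at most the sum of the prices. Since $Ms/g\ge1$, that sum is at most

$$6L^3aM(s/g)B+4L(a/M+b)|X|.$$

Substituting $B\le2\,\mathrm{Obj}(t^*,X)$ finishes the proof. ∎

#### Proof of Theorem 3.3

**Iterating the solver.** Suppose $g^{j-1}\le s\le g^j$, and put $s_i=s/g^{j-i}$ for $1\le i\le j$. For $0<\beta\le1$, define

$$C_i=(12L^3)^{i-1},\qquad A_1=1/\beta,\qquad A_i=A_{i-1}^2s_{i-1}.$$

Exhaustive search is an $(s_1,1,0)$-solver and takes time $2^{O(gL)}$. Apply Theorem 3.2 with $M=A_{i-1}$ at level $i$. By induction we obtain an

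$$(s,\ C_j\beta A_j,\ C_j\beta)\text{-solver},\qquad A_j=\Big(\beta^{-1}\prod_{i<j}s_i^{2^{-i}}\Big)^{2^{j-1}}.\tag{6}$$

It runs in time $2^{O(jgL^3)}$.

**Choosing parameters.** Put $\theta_j=2^{1-j}$ and $c_j=T^{1-\theta_j}g^{2-j-\theta_j}$. Choose

$$\beta=(s/T)^{\theta_j}\prod_{i<j}s_i^{2^{-i}}.$$

Then $A_j=T/s$. The identities

$$\sum_{i<j}2^{-i}=1-\theta_j,\qquad\sum_{i<j}(j-i)2^{-i}=j-2+\theta_j$$

give $\beta T/s=c_j$.

For every positive integer $s\le g^r$, choose a corresponding $j\le r$, and run this solver if $\beta\le1$. Return the best tree found, including the best single leaf.

**The ratio.** Write the optimum as $\gamma\sigma$, where $\sigma\ge1$, and let $s=\lceil\sigma\rceil\le2\sigma$. An optimal tree has at most $s$ leaves.

Suppose $s\le g^r$. If $\beta\le1$, then (6) gives objective at most

$$C_j\beta(A_j\gamma s+n)=2C_j\beta n.$$

If $\beta>1$, a single leaf meets this bound, because it costs at most $2n$. The ratio is therefore at most $2C_j\beta T/\sigma\le4C_jc_j$.

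If $s>g^r$, a single leaf has ratio at most $4T/g^r$.

The hypothesis $T\ge g^{2^{r-1}-1}$ gives $c_j/c_{j-1}=T^{\theta_j}g^{\theta_j-1}\ge1$ for $2\le j\le r$. The hypothesis $T\le g^{2^r-1}$ gives $T/g^r\le c_r$. In all cases the ratio is at most $4C_rc_r$. For the last statement, take $r=2$ and $g=T/c^2$. ∎

#### Proof of Corollary 3.4

Search depth-first over partial trees, always deciding the first open node. The choices are two leaf labels and at most $k$ splits with both sides nonempty.

Each visited partial tree carries a completion in $\mathcal R_{c_*B}$. We visit a partial tree if its parent's completion extends it, or if completing its open nodes with Theorem 3.3 gives objective at most $c_*B$.

Every prefix of a tree in $\mathcal R_B$ passes the second test, because objectives add across subproblems. Every visited prefix leads to an output, namely its completion. The search has depth at most $2n$, so there are polynomially many proxy calls between outputs. ∎

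#### Proof of Corollary 3.5

Use (6) with $j=r$, $g=s^{1/r}$ and $\beta=\varepsilon/(2C_r)$. Then $A_r\le(s/\beta)^{2^{r-1}}$. Choose $C$, depending only on $r$, so that $2A_rs\le(sL/\varepsilon)^C$.

If $n<2A_rs$, a fully grown tree has minimum error and meets the size bound. Otherwise set $\gamma=n/(2A_rs)$. The promised tree has objective at most $n/A_r$, so the output has objective at most $2C_r\beta n=\varepsilon n$. It has at most $\varepsilon n$ errors and at most $2A_rs$ leaves. ∎

### A.2 Proofs of the Lower Bounds

We first construct a collection of sets that can be chosen to have a small union when a formula is satisfiable. When it is unsatisfiable, every choice has a large union. We then turn the size of the union into classification noise.

Throughout, $\psi$ is a 3CNF formula with $N$ clauses, and $m\ge2$ is a constant. Asymptotics are in $N$.

We use the quasi-linear PCP theorem (Dinur, 2007; Ben-Sasson and Sudan, 2008). It maps $\psi$ in polynomial time to a regular constraint graph with constant degree, constant alphabet and $N\,\mathrm{polylog}\,N$ vertices. If $\psi$ is satisfiable, so is the graph. Otherwise every assignment violates a constant fraction of the edges.

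A *line* in $[q]^m$ is axis-parallel, and a *table* assigns a symbol to every point.

**Lemma A.1 (Constraints on lines).** *In polynomial time we can compute $q$ with $N\le q^m\le N^{1+o(1)}$, a constant-size alphabet $\Sigma$, and a polynomial-time validity test for words in $\Sigma^q$ on each line. For a constant $\xi>0$, the following hold.*

- *If $\psi$ is satisfiable, some table is valid on every line.*
- *Otherwise, for every table, the relative Hamming distance to the nearest valid word, averaged over lines, is at least $\xi$. The distance is taken to be $1$ if there is no valid word.*

*Proof.* By taking copies and adding vertices with trivial loops, identify the vertex set with $[q]^m$. This changes the gap by at most a constant factor. König's edge-coloring theorem splits the directed edges into a constant number of permutations.

Every permutation of $[q]^m$ is a composition of $2m-1$ permutations, each changing only one fixed coordinate. The factorization is computable in polynomial time; this is routing in a Beneš network (Beneš, 1965).

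The symbol at a point stores the vertex's value. For each permutation and routing stage, it also stores the value currently in transit there. A word on a line is valid if:

- every stage moving along that line copies values correctly; and
- at each point, the delivered values satisfy their edge constraints with the vertex's value.

A satisfying assignment gives a table that is valid everywhere.

Conversely, suppose a table has average distance $\delta$, and fix a nearest valid word on each line. Call a point bad if one of its lines has no valid word, or if the table disagrees there with one of these words. At most an $m\delta$ fraction of points are bad. An edge is satisfied if the $2m$ points on its route are all good. Each stage is a permutation, so at most a $2m^2\delta$ fraction of edges are violated. Thus $\delta$ is bounded below by a constant. ∎

An *element* is a line together with a valid word on it. Put $\rho=\lceil\log^{m+1}N\rceil$.

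A *subgrid* is a tuple $S=(S_1,\dots,S_m)$ of sequences in $[q]^\rho$. It maps the index $(i_1,\dots,i_m)\in[\rho]^m$ to the point $(S_1(i_1),\dots,S_m(i_m))$.

A *certificate* for $S$ chooses, for each line of indices, an element on the corresponding line of $[q]^m$. At every index, the $m$ chosen words must give the same symbol to the corresponding point. A certificate therefore defines an array $z:[\rho]^m\to\Sigma$.

**Lemma A.2 (Soundness for large sets).** *Fix a constant $A$, and suppose $\psi$ is unsatisfiable. Every set $\mathcal U$ of at most $N^A$ elements contains a certificate for at most an $e^{-\Omega(\rho)}$ fraction of subgrids.*

*Proof.* Put $\zeta=\xi/(4m)$. A *$j$-slice* leaves the first $j$ coordinates free and fixes the others.

**A small family of tables.** For every $j$-slice of $[q]^m$, we construct a family of $\exp O(\log^jN)$ tables on it, depending only on $\mathcal U$. The families will have this property: for every certificate contained in $\mathcal U$ and every $j$-slice of indices, some table in the corresponding family disagrees with $z$ on at most a $(j-1)\zeta$ fraction of those indices.

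For $j=1$, take the words of $\mathcal U$ on the line.

For a $(j+1)$-slice, consider every sequence of $h=O(\log^jN)$ elements of $\mathcal U$ whose lines lie in that slice and have direction $j+1$. Such a sequence prescribes $h$ values in each of the $q$ constituent $j$-slices. In each of these, choose a member of its family that disagrees least with the prescribed values. If the family is empty, choose any table. Joining the choices gives one table per sequence, and hence at most $N^{Ah}=\exp O(\log^{j+1}N)$ tables.

To verify the property, fix a certificate and a $(j+1)$-slice of indices. Choose $h$ of its lines in direction $j+1$ independently and uniformly. Apply Hoeffding's inequality to each of the $\rho$ constituent index slices and each member of its family. For a large enough constant in $h$, some choice estimates all these disagreement rates within $\zeta/2$. The table built from the certificate's words on those lines has disagreement at most $(j-1)\zeta+\zeta$.

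At $j=m$ we obtain a family $\mathcal F$ of $\exp O(\log^mN)$ tables. Every certificate contained in $\mathcal U$ is within distance $\xi/4$ of one of them.

**A random subgrid rejects them all.** Fix $G\in\mathcal F$. For each line of indices, take the smallest disagreement rate, on its $\rho$ indices, between $G$ and a word of $\mathcal U$ on the corresponding line. Use $1$ if there is no such word. Let $\Delta_G(S)$ be the average of these rates. If $\mathcal U$ contains a certificate for $S$, then $\Delta_G(S)\le\xi/4$ for some $G\in\mathcal F$.

For random $S$, each line of indices maps to a uniform line in its direction and samples $\rho$ independent uniform points on it. Lemma A.1 and Hoeffding's inequality give

$$\mathbb E\,\Delta_G\ge\xi-O\big(\sqrt{\log N/\rho}\big).$$

Changing one of the $m\rho$ entries of $S$ changes $\Delta_G$ by at most $1/\rho$. McDiarmid's inequality gives $\Pr[\Delta_G\le\xi/4]\le e^{-\Omega(\rho)}$. Since $\log|\mathcal F|=o(\rho)$, a union bound finishes the proof. ∎

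Put $K=q^m$, which bounds the number of lines for large $N$. There are at most $2^\Lambda$ elements, for an integer $\Lambda=\Theta(q)$.

**Lemma A.3 (Blocks).** *Fix $r\ge1$, and let $K^r\le Q\le N^{O(1)}$. Draw $Q$ independent uniform subgrids, called blocks. With probability $1-o(1)$:*

1. *For $0\le j<r$, any $j$ lines occur together in at least $Q/(2K^j)$ blocks.*
2. *If $\psi$ is unsatisfiable, any certificates for $H$ distinct blocks contain at least $H/(2\Lambda)$ distinct elements in total.*

*Proof.* Fix a point on each of $j$ lines. With probability $K^{-j}$, the first $j$ diagonal indices of a subgrid map to these points. The first claim follows from Chernoff's bound and a union bound.

For the second, fix a set of $U$ elements, with $1\le U\le Q$. By Lemma A.2, it contains certificates for at least $2\Lambda U$ blocks with probability at most

$$(Qe^{-\Omega(\rho)})^{2\Lambda U}\le2^{-2\Lambda U}.$$

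Sum over the at most $2^{\Lambda U}$ such sets, and then over $U$. ∎

#### Proof of Theorem 4.1

**Parameters.** Choose $r$ attaining $\varphi(\alpha)$. For $r\ge2$,

$$\varphi_r(\alpha)-\varphi_{r-1}(\alpha)=\frac2r\Big(\frac\alpha{r-1}-\frac1{r+1}\Big).$$

Hence $\alpha\ge(r-1)/(r+1)$, which also holds if $r=1$. Choose $\alpha'>\alpha$ close enough that $\varphi'=\varphi_r(\alpha')>\varphi(\alpha)-\varepsilon/2$. Set

$$T=\lceil K^{1/\varphi'}\rceil,\qquad Q=\lceil K^{(1-\alpha')/\varphi'}\rceil,\qquad W=q^2.$$

The inequality $\alpha'\ge(r-1)/(r+1)$ gives $Q\ge K^r$. Draw $Q$ blocks, and assume the conclusions of Lemma A.3.

**The distribution.** Draw a uniform label $y$. For each layer $j=1,\dots,r$, make the following independent choices.

- Each element is *active* with probability $\pi_j=WK^{j-1}/Q$.
- Each block $b$ receives a fair bit $\mathrm{coin}_{j,b}$.
- If $y=1$, each block has $\mathrm{mark}_{j,b}=1$ with probability $\mu_j=K^{j-1}\log^2N/Q$. If $y=0$, all marks are $0$.

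For a certificate $f$ of block $b$, let $\mathrm{hit}_j(f)$ indicate that $f$ contains an element active in layer $j$. For every $j$, $b$ and $f$, create two features:

$$\mathrm{guard}_{j,f}=\bigwedge_{i<j}\mathrm{hit}_i(f),$$

$$\mathrm{test}_{j,f}=\mathrm{guard}_{j,f}\wedge\big((\mathrm{hit}_j(f)\wedge\mathrm{coin}_{j,b})\vee\mathrm{mark}_{j,b}\big).$$

A certificate has $m\rho^{m-1}$ words, so $\log k\le q\,\mathrm{polylog}\,N$.

**Satisfiable case.** Fix a table that is valid on every line. It supplies one certificate per block, and these use at most $K$ elements altogether.

Build a rule list from these certificates. For $j=r,r-1,\dots,1$, first query all layer-$j$ tests and predict $1$ if one is true. Then query all layer-$j$ guards and predict $0$ if one is true. This list has at most $2rQ+1$ leaves.

Let $J$ be the first layer in which none of the table's elements is active. Using $\varphi' r(r+1)/2=r(1-\alpha')-\alpha'$, the probability that no such layer exists is at most

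$$\prod_{j=1}^rK\pi_j=\frac{W^rK^{r(r+1)/2}}{Q^r}=O(W^rT^{-\alpha'}).$$

If $J$ exists, all queried features in layers above $J$ are false. Pick an active element of the table in each layer below $J$. By Lemma A.3(1), at least $Q/(2K^{J-1})$ blocks contain all their lines, so these blocks have true guards in layer $J$.

In that layer, a queried test is true exactly when its guard is true and its block is marked. The list is therefore correct if $y=0$. If $y=1$, it is correct except with probability $e^{-\Omega(\log^2N)}$. Its error rate is $O(W^rT^{-\alpha'})$.

**Unsatisfiable case.** Fix a tree with at most $T$ leaves. Couple examples with $y=0$ and $y=1$ by using the same active elements and coins.

Say that a block is *seen in layer $j$* if the path for $y=0$ queries one of its layer-$j$ tests and that test's guard is true. The two paths coincide unless some block is both seen and marked in the same layer.

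Put $H_j=\lceil\Lambda\log^2N/\pi_j\rceil$. Fix a leaf and a layer $j$. Condition on the earlier layers, which fixes all layer-$j$ guards. Suppose the layer-$j$ tests with true guards on the path to this leaf involve at least $2H_j$ blocks. One of two cases occurs.

- At least $H_j$ blocks have a test that must be true to reach the leaf. When $y=0$, all their coins must equal $1$. This has probability at most $2^{-H_j}$.
- At least $H_j$ blocks have such a test that must be false. Except with probability $e^{-H_j/8}$, at least $H_j/4$ of these blocks have coin $1$. By Lemma A.3(2), the certificates of their tests contain at least $H_j/(8\Lambda)$ elements. All must be inactive, which has probability at most $\exp(-\pi_jH_j/(8\Lambda))$.

In either case, the leaf is reached with probability $e^{-\Omega(\log^2N)}$. Take a union bound over leaves and layers. With probability $1-o(1)$, fewer than $2H_j$ blocks are seen in each layer $j$.

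The marks are independent of the path for $y=0$. The two paths therefore differ with probability at most

$$o(1)+\sum_j2H_j\mu_j=o(1)+O(\Lambda\log^4N/W)=o(1).$$

Every tree with at most $T$ leaves has error rate at least $1/2-o(1)$.

**A finite dataset.** Draw $n=TW$ examples and set $\gamma=W$.

In the satisfiable case, $Q/T=O(T^{-\alpha'})$. Markov's inequality shows that, with probability at least $0.99$, the optimum is at most an explicit bound

$$B_0=O(W^rT^{-\alpha'}n).$$

In the unsatisfiable case, there are $\exp O(T\log(2k))=e^{o(n)}$ trees with at most $T$ leaves. By Hoeffding's inequality, with probability $1-o(1)$ all of them make at least $n/3$ errors. Larger trees pay more than $\gamma T=n$. The optimum is then at least $n/3$.

**The time bound.** We have $L\le K^{1/m+o(1)}$ and $W=K^{2/m}$, while $T=K^{1/\varphi'+o(1)}$. Choose the constant $m$ large enough that

$$L^CT^\alpha B_0=o(n)\qquad\text{and}\qquad L^CT^{\varphi(\alpha)-\varepsilon}\le K^{1-\Omega(1)}.$$

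The dataset is constructed in time $2^{q\,\mathrm{polylog}N}=2^{o(N)}$. Since $K\le N^{1+o(1)}$, the proposed approximation algorithm would decide $\psi$ in time $2^{o(N)}$, after a constant number of repetitions to reduce error. This contradicts randomized ETH. ∎

#### Proof of Corollary 4.3

Use the preceding reduction with $B=B_0$. Run the proposed algorithm for $2^{L^CT^{\varphi(\alpha)-\varepsilon}}$ steps, and accept if it outputs a tree or has not halted.

Condition on the success of the reduction. If $\psi$ is unsatisfiable, then $\mathcal R_{cB}$ is empty, so the algorithm halts with no output. If $\psi$ is satisfiable, then $\mathcal R_B$ is nonempty, so we accept with probability at least $2/3$. This contradicts randomized ETH. ∎
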